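# The Limits of Specification Decomposition for Local Assumptions and Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular synthesis replaces a specification by subspecifications that share only inputs and are synthesized separately. For assume-guarantee specifications, criteria based on dropping assumptions are sufficient but not necessary. We determine when a complete algorithm exists. We are given the variables of each component and an ω-regular specification in which every assumption and every guarantee is local to one component. The task is to find realizable ω-regular subspecifications over these variables that together imply the specification. We classify the decidability of this problem for any number of components, every pattern of input sharing, and every assignment of the five Manna–Pnueli classes that contain safety. For safety or persistence assumptions, it is decidable exactly if the sets of readers of the inputs are nested or disjoint. For GR(1), it is undecidable already for two components with one justice assumption and one justice guarantee each. The decidable cases are precisely those in which finite-state implementations always suffice. When the classes are the same for all components, we also classify conjunctions of several implications.

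## 1 Introduction

Reactive synthesis constructs an implementation from a temporal specification. Its cost makes it attractive to divide the specification and to treat the parts separately. Finkbeiner, Geier, and Passing [9] show that this works well when the parts have disjoint outputs and read only the inputs they need.

The main obstacle to such a division is the assume-guarantee format
$$(A_1\wedge\dots\wedge A_n)\rightarrow(G_1\wedge\dots\wedge G_n).$$
Even if $A_j$ and $G_j$ mention only the variables of component $j$, every guarantee may rely on every assumption. The criteria of [9] recognize assumptions that can be dropped. They do not cover a component that makes use of its own assumption on behalf of another component. This raises the question of whether an algorithm can find a sound decomposition *whenever one exists*.

In this paper, we answer this question for given sets of component variables. The answer depends on the temporal classes of the assumptions and guarantees, and on the *scopes* of the inputs, that is, on the sets of components that read them. If all components use the same classes, there are three cases.

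- If the assumptions are safety, obligation, or persistence properties, a complete algorithm exists exactly if any two scopes are nested or disjoint. The scopes then form a forest.
- If the assumptions may also be recurrence properties, but the guarantees are at most persistence properties, the inner nodes of each tree must in addition form a chain.
- If both may be recurrence properties, each tree must be a chain.

The positive results rest on a lemma that removes the private inputs of a component without weakening what the other components can rely on. It applies to implementations with infinite memory as well.

The central negative result concerns GR(1) [4], a fragment for which monolithic synthesis is comparatively easy. We show that decomposition is undecidable for two components. No assumption or guarantee can compare their outputs, so the usual reductions for distributed synthesis do not apply. Instead, we use the justice conditions to obtain arbitrarily long chains of local histories in which each history constrains the next.

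Finally, we extend the classification to conjunctions of implications, the second format considered in [9]. Our results concern the existence of complete algorithms. We do not claim that these are faster than monolithic synthesis, and we give no matching complexity bounds.

**Related Work:** Assumption dropping is used in [8, 9]. Contract negotiation under partial observation is sound but incomplete [17]. A complete method is known for two players who both observe the game graph [2].

Our problem is a form of distributed synthesis. For unrestricted specifications, this is decidable for hierarchically informed processes [21, 14] and undecidable in the presence of an information fork [10]. Later work relaxes the hierarchy [3] or classifies message adversaries for two processes [5]. Our decidable cases include permanent information forks.

Closest to our classification are those for conjunctions of local specifications [16, 12] and for syntactic fragments of LTL [7]. The former have no global implication between local properties, which is the source of our GR(1) result. The latter restrict the temporal operators, and include a fragment with invariant assumptions on the inputs.

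Several of our tools are borrowed. Letting a coordinator prescribe the reactions to private data is the common-information approach [20]. Our ordering of histories adapts profiles of Büchi runs [11] and latest appearance records [13]. Forcing two processes to print successive machine configurations is due to Pnueli and Rosner [21], and Lemma 6.1 is their argument in our setting. Lemma 6.2 uses a prophecy variable [1].

## 2 Preliminaries

*Specifications.* A specification over a finite set $V$ of Boolean variables is an ω-regular language over $2^V$, given by an LTL formula or an automaton. We write $\Box$ and $\Diamond$ for "always" and "eventually". Variables with finite domains are encoded by Boolean ones. Acceptance conditions are placed on transitions. A parity condition holds if the largest priority that occurs infinitely often is even.

*Temporal Classes.* We use five classes of the Manna–Pnueli hierarchy [18]:

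- *safety*, where every violation has a bad finite prefix;
- *recurrence*, recognized by deterministic Büchi automata;
- *persistence*, recognized by deterministic co-Büchi automata;
- *obligation*, the intersection of recurrence and persistence;
- *reactivity*, which consists of all specifications.

Each class contains safety and is closed under conjunction. We call safety, obligation, and persistence *low*, and the other two classes *high*. Thus, a low class is contained in persistence and a high class contains recurrence. Deterministic Büchi and co-Büchi automata can be computed whenever they exist [15]. Projections of persistence properties are persistence properties [19].

*Implementations.* An implementation with inputs $I$ and outputs $O$ is a function $f:(2^{I\cup O})^*\times 2^I\to 2^O$. Its *traces* are the infinite words in which all outputs are chosen by $f$. Its *histories* are their finite prefixes. It realizes a specification that contains all its traces. It is *finite-state* if a Mealy machine computes it. Every realizable specification has a finite-state implementation [6].

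*Components.* A system has a finite set $N$ of components. Component $j$ has inputs $I_j$, outputs $O_j$, and variables $V_j=I_j\cup O_j$. Inputs may be shared, but an output belongs to only one set $V_j$. A *solution* of a specification $\varphi$ consists of one implementation per component such that the joint trace satisfies $\varphi$ for every input sequence.

A class of such problems is *finite-state solvable* if the existence of a solution is decidable, and a finite-state solution exists and can be computed whenever there is any solution. We use the following result of [21, 14]; see also [3, Theorem 2].

**Theorem 2.1.** *The problems with an ω-regular specification in which the sets $I_j$ are linearly ordered by inclusion are finite-state solvable.*

## 3 Decompositions and Sharing Patterns

In this section, we define the decomposition problem and state its classification. An *instance* is a system together with a specification
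$$\varphi=\bigwedge_{k=1}^{r}\Big(\bigwedge_{j\in N}A_{jk}\rightarrow\bigwedge_{j\in N}G_{jk}\Big),$$
where $A_{jk}$ and $G_{jk}$ are specifications over $V_j$. The instance is *strict* if $r=1$, and we then omit $k$.

**Definition 3.1 (Decomposition).** A *decomposition* of $\varphi$ consists of a realizable specification $s_j$ over $V_j$ for each $j\in N$ such that $\bigwedge_j s_j$ implies $\varphi$.

This is what modular synthesis needs: all subtasks succeed, and any implementations found for them can be composed.

For example, let $c$ be a shared input, and let component $j\in\{1,2\}$ have a private input $i_j$ and an output $o_j$. Consider
$$\begin{aligned}A_1&=\Box(o_1\rightarrow\bigcirc c), & G_1&=\Box(i_1\rightarrow\Diamond o_1),\\ A_2&=\mathit{true}, & G_2&=\Box(o_2\rightarrow c)\wedge\Box(i_2\rightarrow\Diamond o_2).\end{aligned}$$
Since $G_2$ is unrealizable, $A_1$ cannot be dropped. Since $A_1$ mentions $o_1$, it cannot be handed to component 2. Nevertheless, $s_1=\Box\Diamond o_1$ and $s_2=\Box\Diamond c\rightarrow G_2$ form a decomposition.

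**Lemma 3.1.** *An instance has a decomposition if, and only if, it has a finite-state solution. Each can be computed from the other.*

*Proof.* Finite-state implementations of the $s_j$ form a solution. Conversely, given a finite-state solution, let $s_j$ be the set of traces of its $j$-th implementation. ∎

The *scope* of an input is the set of components that read it.

**Definition 3.2 (Format).** A *format* consists of a set $N$ of components, a family $\mathcal S$ of nonempty subsets of $N$, and two classes $\mathcal A_j,\mathcal G_j$ for each $j\in N$. An instance has this format if the scope of every input lies in $\mathcal S$, and $A_{jk}\in\mathcal A_j$ and $G_{jk}\in\mathcal G_j$ for all $j,k$.

We call all members of $\mathcal S$ scopes. An instance may have any number of inputs of each scope, including none.

**Definition 3.3 (Obstructions).**

- A *crossing* is a pair of scopes that intersect, but neither of which contains the other.
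- A *fork* is a pair of disjoint scopes, its *sides*, that are contained in a common scope. It is *deep* if neither side is minimal in $\mathcal S$.
- A scope $X$ is *critical* if both of the following hold: $\mathcal A_j$ is high for some $j\in X$; and $X$ is not minimal in $\mathcal S$ or $\mathcal G_{j'}$ is high for some $j'\in X$.

**Theorem 3.1.** *For every format, the following statements about its strict instances are equivalent.*

1. *The format has no crossing and no fork with two critical sides.*
2. *The existence of a decomposition is decidable.*
3. *The existence of a solution is decidable.*
4. *Every instance that has a solution has a decomposition.*

*If they hold, a decomposition can be computed whenever one exists.*

Section 4 shows that (1) implies all other claims. Sections 5 and 6 show that (2), (3), and (4) fail if (1) fails.

The table lists the decidable cases when all components use the same classes. Crossings must be absent in every case. The last column is proved in Section 7.

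| Assumptions | Guarantees | One implication | Several implications |
|---|---|---|---|
| low | any | no further condition | no further condition |
| recurrence | low | no deep fork | no deep fork |
| reactivity | low | no deep fork | no fork |
| high | high | no fork | no fork |

## 4 Decomposition by Eliminating Inputs

Our algorithm removes inputs until no fork is left. We first treat the instances that remain.

**Lemma 4.1.** *The instances whose input scopes have no crossing and no fork are finite-state solvable.*

*Proof.* The maximal scopes are disjoint. They divide the components into groups, where a component without inputs forms a group of its own. Different groups share no variable. Within a group, the scopes form a chain, and hence so do the sets $I_j$.

Traces of different groups can be combined freely. Thus, given implementations satisfy the $k$-th implication exactly if one of the following holds:

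- Some group violates the conjunction of its $k$-th assumptions on all its traces.
- Every group satisfies its $k$-th guarantees on all its traces that satisfy its $k$-th assumptions.

We enumerate the finitely many ways to choose an alternative, and possibly a group, for each $k$. For each choice, we apply Theorem 2.1 to every group. ∎

Now consider one component with variables $V$, outputs $O$, and inputs $C\uplus P$, where no other component reads $P$. For a specification $B$ over $V$ and an implementation $f$, let
$$B[f]=\{c\in(2^C)^\omega\mid\text{some trace of }f\text{ with }C\text{-part }c\text{ satisfies }B\}.$$
We will see that the rest of the system depends on $f$ only through the sets $A[f]$ and $(A\wedge\neg G)[f]$, and that smaller sets are better. Our aim is to bound what $f$ remembers about $P$ without enlarging these sets.

Let $D$ be a finite deterministic automaton over $2^V$. An implementation is *$D$-positional* if its output depends only on the $C$-inputs received so far, the current state of $D$, and the current $P$-input.

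**Lemma 4.2.** *Let $\mathcal B$ be one of the following families of specifications over $V$:*

- *(a) $\{A,\ A\wedge\neg G\}$, where $A$ is a persistence property;*
- *(b) $\{A,\ A\wedge\neg G\}$, where $G$ is a persistence property;*
- *(c) a finite family of recurrence properties.*

*One can compute $D$ such that, for every implementation $f$, there is a $D$-positional implementation $g$ with $B[g]\subseteq B[f]$ for all $B\in\mathcal B$.*

*Proof.* In each case, we define $D$ and assign to every history a *key*. Keys are tuples of reals, ordered lexicographically. We begin with the part common to all cases.

Let $u$ be a finite word over $2^C$ and let $q$ be a state of $D$. Among the histories of $f$ with $C$-part $u$ that lead to $q$, if there are any, fix one with the largest key and call it $\mathrm{rep}(u,q)$. After a history with $C$-part $u$ and state $q$, the implementation $g$ answers an input $i$ with $f(\mathrm{rep}(u,q),i)$. Where $\mathrm{rep}$ is undefined, it gives a fixed output. Then $g$ is $D$-positional.

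Let $\sigma$ be a trace of $g$ with $C$-part $c$, and let $q_t$ be its state after $t$ letters. By induction, $h_t=\mathrm{rep}(c_1\dots c_t,q_t)$ is defined for all $t$, because $h_t\sigma_{t+1}$ is a history of $f$ with $C$-part $c_1\dots c_{t+1}$ that leads to $q_{t+1}$. For the same reason,
$$\mathrm{key}(h_{t+1})\ \ge\ \mathrm{key}(h_t\sigma_{t+1}).\tag{1}$$
By compactness, a subsequence of $(h_t)$ converges to an infinite word $h$. It is a trace of $f$ with $C$-part $c$. It suffices to show that $\sigma\in B$ implies $h\in B$ for all $B\in\mathcal B$.

*Measures.* For a set $T$ of transitions, let $\mathrm{pos}_T(x)$ be the set of positions at which the run on $x$ uses $T$. Define
$$\mathrm{early}_T(x)=\sum_{s\in\mathrm{pos}_T(x)}2^{-s},\qquad \mathrm{old}_T(x)=-\max(\mathrm{pos}_T(x)\cup\{0\}).$$
Appending $\sigma_{t+1}$ to $h_t$ uses the same transition as step $t+1$ of $\sigma$. If this transition is in $T$, then $\mathrm{early}_T$ strictly increases. Otherwise, neither measure changes.

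We say that a sequence *climbs* if it is eventually nondecreasing but not eventually constant. We use three facts.

- **(F1)** If $\mathrm{old}_T(h_t)$ is eventually nondecreasing, then it is eventually constant and $h$ uses $T$ finitely often. Indeed, the values are nonpositive integers, and the final value bounds the last use of $T$ in all late $h_t$.
- **(F2)** If $\mathrm{early}_T(h_t)$ climbs, then $h$ uses $T$ infinitely often. Indeed, the values converge to $\mathrm{early}_T(h)$ and are eventually strictly below it. If $\mathrm{pos}_T(h)$ were finite, late members of the subsequence would contain all these positions and have at least that value.
- **(F3)** If a sequence of tuples climbs, then its first entry that is not eventually constant climbs.

For a parity condition $\Omega$ with priorities at most $d$, let $T_l$ be the set of transitions with priority at least $l$. Put $K^\Omega_e=(\kappa_d,\dots,\kappa_e)$, where $\kappa_l=\mathrm{early}_{T_l}$ for even $l$ and $\kappa_l=\mathrm{old}_{T_l}$ for odd $l$.

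- **(F4)** If $K^\Omega_e(h_t)$ climbs, then $h$ satisfies $\Omega$. To see this, let $\kappa_l$ be the entry given by (F3). By (F1), $l$ is even and $h$ uses $T_{l+1}$ finitely often, where $T_{d+1}=\emptyset$. By (F2), $h$ uses $T_l$ infinitely often.
- **(F5)** Suppose that $\sigma$ satisfies $\Omega$ with largest recurring priority $e$, and that $K^\Omega_e(h_{t+1})\ge K^\Omega_e(h_t\sigma_{t+1})$ for all large $t$. Then $h$ satisfies $\Omega$. Indeed, appending $\sigma_{t+1}$ eventually never decreases $K^\Omega_e$ and increases it infinitely often, so (F4) applies.

*Case (a).* Take the product of a deterministic co-Büchi automaton for $A$ and a deterministic parity automaton for $\neg G$. Give the rejecting transitions of the former a new largest odd priority $d$. This yields $D$ and a condition $\Omega$ for $A\wedge\neg G$. The key is $K^\Omega_1$, where we assume that all priorities are positive.

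If $\sigma\in A$, then $\kappa_d(h_t)$ is eventually nondecreasing by (1), so $h\in A$ by (F1). If $\sigma\in A\wedge\neg G$, then $h\in A\wedge\neg G$ by (1) and (F5).

*Case (b).* Let $D$ recognize $A$ by a parity condition $\Omega$ with priorities in $\{2,\dots,d\}$. Let it recognize $G$ by a set $R$ of transitions that must be used finitely often. In addition, $D$ stores the largest priority $\mu$ seen since the last transition in $R$. Initially, and directly after such a transition, $\mu=2$.

Define $\Omega'$ by giving a transition in $R$ the maximum of its $\Omega$-priority and the stored value $\mu$. All other transitions get priority 1. Then $\Omega'$ recognizes $A\wedge\neg G$. The key of a history whose state stores $\mu$ is $(K^{\Omega'}_\mu,K^\Omega_2)$.

Let $\sigma\in A$, with largest recurring $\Omega$-priority $e$. If $\sigma\notin G$, then $e$ is also its largest recurring $\Omega'$-priority, and eventually $\mu\le e$. Thus $K^{\Omega'}_e$ is eventually a prefix of the key, and (F5) gives $h\in A\wedge\neg G$.

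If $\sigma\in G$, then $\mu$ is eventually constant, and appending $\sigma_{t+1}$ eventually leaves $K^{\Omega'}_\mu$ unchanged. By (1), $K^{\Omega'}_\mu(h_t)$ is eventually nondecreasing. If it climbs, then $h\in A\wedge\neg G$ by (F4). Otherwise it is eventually constant, and (1) yields the hypothesis of (F5) for $\Omega$. In both cases, $h\in A$.

*Case (c).* Let $D$ recognize $B_1,\dots,B_\nu$ by Büchi sets $R_1,\dots,R_\nu$. For each nonempty set $F$ of indices, add a round-robin counter. It yields a set $T_F$ of transitions that is used infinitely often exactly if all $R_l$ with $l\in F$ are. Further, $D$ keeps a list of all indices and moves $l$ to the front whenever $R_l$ is used. Let $F_l$ be the set of the first $l$ entries of the list. The key is $(\mathrm{early}_{T_{F_\nu}},\dots,\mathrm{early}_{T_{F_1}})$.

Let $F=\{l\mid\sigma\in B_l\}$ be nonempty. Along $\sigma$, the sets $F_\nu,\dots,F_{|F|}$ are eventually constant, with $F_{|F|}=F$. Since $\sigma$ uses $T_F$ infinitely often, the corresponding prefix of the key climbs by (1). By (F3) and (F2), $h$ uses $T_{F'}$ infinitely often for some $F'\supseteq F$. Hence $h\in B_l$ for all $l\in F$. ∎

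We call a computable transformation of instances a *reduction* if it maps solvable instances to solvable ones, and finite-state solutions of the result can be effectively converted into finite-state solutions of the original. A class that reduces to a finite-state solvable class is finite-state solvable.

A simple reduction is to *fuse* components that read the same inputs. We unite their outputs and, for each $k$, conjoin their assumptions and conjoin their guarantees. Lemma 4.2 yields a second reduction.

**Lemma 4.3.** *Let $P$ be a set of inputs read only by component $j$. Suppose that the family of all $A_{jk}$ and $A_{jk}\wedge\neg G_{jk}$ satisfies a case of Lemma 4.2. Then there is a reduction that removes $P$ and changes only component $j$. If $A_{jk}$ is a persistence property, so is its replacement.*

*Proof.* Let $D$ be given by Lemma 4.2 and let $Q$ be its set of states. The new component reads $C=I_j\setminus P$. In each step, it outputs a table $\pi:Q\times2^P\to2^{O_j}$.

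A trace of the new component and a sequence of $P$-inputs induce a word over $V_j$: in each step, we apply the current table to the current state of $D$ and the current $P$-input. Let $A'_{jk}$ say that some sequence of $P$-inputs induces a word in $A_{jk}$. Let $G'_{jk}$ say that none induces a word in $A_{jk}\wedge\neg G_{jk}$. Both are effectively ω-regular. If $A_{jk}$ is a persistence property, then $A'_{jk}$ is a projection of one, and hence is one itself.

Implementations $g'$ of the new component correspond to $D$-positional implementations $g$ of the old one. If $g'$ is finite-state, so is $g$. By construction,
$$A'_{jk}[g']=A_{jk}[g],\qquad (A'_{jk}\wedge\neg G'_{jk})[g']=(A_{jk}\wedge\neg G_{jk})[g].$$

Fix implementations of the other components and let $j$ use $f$. The $k$-th implication can be violated exactly if there is a sequence of the inputs outside $P$, with $C$-part $c$, on which all other components satisfy their $k$-th assumptions and

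- $c\in(A_{jk}\wedge\neg G_{jk})[f]$, or
- $c\in A_{jk}[f]$ and another component violates its $k$-th guarantee.

The same holds in the new instance. Thus $g'$ completes a solution exactly if $g$ does. Moreover, by Lemma 4.2, any $f$ in a solution can be replaced by a $D$-positional $g$. ∎

**Algorithm 1: Decomposition of a strict instance**

1. For each noncritical scope $X$, in order of increasing size, fuse the components that stem from $X$ and remove the inputs of scope $X$ by Lemma 4.3.
2. Solve the remaining instance by Lemma 4.1. If it has no solution, report that no decomposition exists.
3. Convert the solution back through all reductions and apply Lemma 3.1.

**Theorem 4.1.** *If a format has no crossing and no fork with two critical sides, its strict instances are finite-state solvable, and Algorithm 1 finds a decomposition whenever one exists.*

*Proof.* A scope that contains a critical scope is critical. Hence, when a noncritical scope $X$ is processed, all inputs with a scope properly inside $X$ have been removed. As there is no crossing, the components stemming from $X$ now read the same inputs and can be fused.

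There are two reasons why $X$ can be noncritical. If $\mathcal A_j$ is low for all $j\in X$, then the fused assumption is a persistence property, since both reductions preserve this. Case (a) of Lemma 4.2 applies. Otherwise, $X$ is minimal and $\mathcal G_j$ is low for all $j\in X$. Then no component of $X$ has been changed before, and case (b) applies.

After step 1, only inputs with critical scopes remain. Each critical scope contains or is disjoint from each processed scope, so fusing has preserved inclusion and disjointness among them. They have no crossing and no fork, and Lemma 4.1 applies. ∎

## 5 Undecidability for GR(1)

Cases (a) and (b) of Lemma 4.2 leave out components whose assumption and guarantee are both recurrence properties. In this section, we show that two such components suffice to simulate a Turing machine.

Let $M$ be a deterministic machine started on the empty tape, in which halting configurations repeat forever. We describe its computation by *rows* $w_0,w_1,\dots$ over a finite alphabet $\Gamma$. Here $w_0$ is empty and $w_{n+1}=\mathrm{succ}(w_n)$, where
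$$\mathrm{succ}(y_1\dots y_n)=\delta(y_0,y_1)\,\delta(y_1,y_2)\cdots\delta(y_n,y_{n+1})$$
for a local rule $\delta$. The symbols $y_0=\triangleright$ and $y_{n+1}=\sqcup$ lie outside $\Gamma$, and we call $\sqcup$ the *blank*.

Such a rule is easy to obtain. Row $2t+1$ lists the cells $-t,\dots,t$ at time $t$. Row $2t+2$ lists its pairs of adjacent cells, after an empty cell is added at both ends. Two overlapping pairs determine the next content of their common cell. A symbol is *accepting* or *rejecting* if it is a cell that carries the respective state.

We say that instances $\varphi_M$, computable from $M$, *simulate machines* if the following holds:

- If $M$ accepts, then $\varphi_M$ has a finite-state solution.
- If $M$ rejects, then $\varphi_M$ has no solution.
- If $M$ does not halt, then $\varphi_M$ has a solution, but no finite-state one.

If a format contains such instances, statements (2), (3), and (4) of Theorem 3.1 all fail.

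### 5.1 The Specification

There are two components, 0 and 1. Component $p$ has a private input bit $r_p$ and an output ranging over $\Gamma\cup\{\sqcup\}$. The shared input ranges over the *ticks* $\Gamma\cup\{\bullet\}$ and the two *endings* test and cut.

The shared input is divided into *blocks*. A block of *size* $n\ge0$ consists of $n+1$ ticks $v_1\dots v_{n+1}$ and an ending, after which we name it. An ending that does not follow a tick is ignored. Component $n\bmod 2$ *owns* the block. If some of $v_2,\dots,v_{n+1}$ lie in $\Gamma$, and $v_{m+1}=\gamma$ is the last of them, then the block has the *claim* $(m,\gamma)$. Intuitively, it claims that the $m$-th symbol of $w_n$ is $\gamma$.

Component $p$ is *reset* in a block if $r_p$ holds at the ending. Its *word* in a block is the longest blank-free prefix of its outputs at the $n+1$ ticks. As an exception, the word is empty if $p$ has not been reset in an earlier block. The following events apply to a component with word $y$ in a block of size $n$.

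| Block | Owner | Other component |
|---|---|---|
| test with claim $(m,\gamma)$ | is *stopped* if $\lvert y\rvert=n+1$, or if $\lvert y\rvert=n$ and $y_m=\gamma$ | *fires* if $\lvert y\rvert=n-1$, $y$ has no accepting symbol, and the $m$-th symbol of $\mathrm{succ}(y)$ is $\gamma$ |
| cut | *fires* if $\lvert y\rvert=n+1$ or $y$ has a rejecting symbol | is *excused* if $\lvert y\rvert=n+1$ |

A test without a claim causes none of these events. Let $\varphi_M=(A_0\wedge A_1)\rightarrow(G_0\wedge G_1)$, where

- $A_p$ says that $p$ is never stopped, and that it fires or is reset infinitely often;
- $G_p$ says that $p$ is excused or is reset infinitely often.

A finite deterministic automaton over $V_p$ detects the events of $p$. It tracks the parity of $n$, whether $n+1-|y|$ is 0, 1, 2, or larger, the last two outputs, the comparisons for the latest claim, and whether a reset or a halting symbol has been seen.

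### 5.2 Constructing a Solution

**Lemma 5.1.** *If $M$ does not reject, then $\varphi_M$ has a solution. If $M$ accepts, it has a finite-state solution.*

*Proof.* Let $H$ be the index of the first row with an accepting symbol, or $\infty$ if there is none. Each component keeps a register $\rho$, initially 0. Its value is a natural number that is at most $H$, or a value $\top$ above all numbers.

In a block, the component outputs $w_\rho$ followed by blanks. If $\rho=\top$, it repeats a fixed nonrejecting symbol of $\Gamma$ instead. If the component is reset, it sets $\rho:=\top$. Otherwise, if it fires in a cut of size $n$, it sets $\rho:=\min(n,H)$. Such a firing requires $\rho>n$, so this strictly lowers the register. For finite $H$, the implementation is finite-state.

Call a test of size $n$ *true* if $n\le H$ and it has a claim that is correct for $w_n$. A true test of size $n$ stops its owner if the owner's register is at least $n$. The other component fires in a test of size $n$ exactly if the test is true and its register is $n-1$.

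Consider a joint trace that satisfies $A_0\wedge A_1$. If a component $p$ is reset finitely often, its register reaches a final value $\rho_p$, and it fires in only finitely many cuts. By $A_p$, there are then infinitely many true tests of size $\rho_p+1$, owned by $1-p$. In particular, $\rho_p\equiv p\pmod 2$.

This cannot happen for both components. Since neither is stopped, we would have $\rho_0<\rho_1+1$ and $\rho_1<\rho_0+1$. Thus $\rho_0=\rho_1$, contradicting their parities.

Now suppose that $G_p$ fails. Then $p$ is reset finitely often, so $1-p$ is reset infinitely often. As $p$ is eventually never excused, all late cuts owned by $1-p$ have size at least $\rho_p$. By parity, they have size at least $\rho_p+1$. Also $\rho_p+1\le H$. Hence, after a late reset, the register of $1-p$ never falls below $\rho_p+1$. The next true test of this size stops $1-p$, a contradiction. ∎

### 5.3 Forcing the Computation

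Fix an arbitrary solution of $\varphi_M$. We consider local histories that consist of complete blocks. Such a history is *alive* if its component has not been stopped. To *continue* it along a sequence of blocks means to feed these blocks to the implementation with the private bit false.

**Lemma 5.2.** *For every $n$, there are alive histories $h_0,\dots,h_n$ with the same shared input such that $h_i$ belongs to component $i\bmod2$, $h_0$ contains no reset, and the following holds for $1\le i\le n$.*

> $(\ast_i)$ *There is no finite sequence of blocks such that, when the histories are continued along it, none of $h_0,\dots,h_i$ is stopped, none of $h_0,\dots,h_{i-1}$ is excused, and $h_{i-1}$ fires.*

*Proof.* For $n=0$, take the empty history. Given $h_0,\dots,h_{n-1}$, let $h_n$ be a copy of $h_{n-2}$. For $n=1$, let it be the empty history of component 1.

As long as $(\ast_n)$ fails, choose a sequence $v$ of blocks that witnesses this. Continue all histories along $v$, except that $h_n$ receives a reset at the last ending. This reset comes after all ticks of $v$, so it does not change the other events. All histories remain alive.

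The conditions $(\ast_i)$ for $i<n$ are preserved. Indeed, none of $h_0,\dots,h_{n-1}$ is stopped or excused along $v$. A witness $v'$ against $(\ast_i)$ after this step would therefore give a witness $vv'$ before it.

Suppose that the process never ends. Then $h_{n-1}$ and $h_n$ converge to traces of the two components with the same shared input, and these form a joint trace. Neither component is stopped. The first fires infinitely often and the second is reset infinitely often, so both assumptions hold. The first is eventually neither reset nor excused, so its guarantee fails. This is impossible in a solution. ∎

Lemma 5.2 turns the justice conditions into constraints on a single block. These constraints determine the outputs.

**Lemma 5.3.** *Suppose that $M$ does not accept, and let $h_0,\dots,h_n$ be as in Lemma 5.2. For each $i<n$, the word of $h_i$ is $w_i$ whenever $h_i$ is continued by one block of size at least $i$. Moreover, $w_i$ has no rejecting symbol.*

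*Proof.* The claim holds for $i=0$, since $h_0$ contains no reset. Let $0<i<n$, and assume the claim for all smaller indices. We continue all histories by one block of size $i$, which is owned by the component of $h_i$. The words of $h_0,\dots,h_{i-1}$ are shorter than $i$. Hence none of these histories is stopped or excused.

First, whatever the ticks are, the word of $h_i$ has length at most $i$ and no rejecting symbol. Otherwise, end the block with cut. Then $h_i$ fires. A cut stops no component and does not excuse its owner. This contradicts $(\ast_{i+1})$.

Second, suppose that the word of $h_i$ differs from $w_i$ on some ticks $v_1\dots v_{i+1}$. Then there is a position $m\le i$ at which this word has no symbol, or a symbol other than the $m$-th symbol $\gamma$ of $w_i$. Consider the block
$$v_1\dots v_m\ \gamma\ \bullet^{\,i-m}\ \mathrm{test}.$$
It has size $i$ and claim $(m,\gamma)$. The first $m$ outputs of $h_i$ are unchanged, and its word still has length at most $i$ by the first step. Thus $h_i$ is not stopped. The word of $h_{i-1}$ is $w_{i-1}$, which has no accepting symbol, so $h_{i-1}$ fires. This contradicts $(\ast_i)$.

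Therefore, $h_i$ outputs $w_i\sqcup$ on any $i+1$ ticks. This also determines its word in all larger blocks. ∎

**Theorem 5.1.** *There are two-component instances that simulate machines and have the GR(1) form*
$$(S_0\wedge\Box\Diamond a_0\wedge S_1\wedge\Box\Diamond a_1)\rightarrow(\Box\Diamond g_0\wedge\Box\Diamond g_1).$$
*Here $S_p$ consists of an initial condition and a transition invariant over $V_p$, and $a_p,g_p$ are private inputs of $p$. The negation of the assumptions is unrealizable in all these instances.*

*Proof.* Lemma 5.1 provides the required solutions. If $M$ rejects, some row has a rejecting symbol, so Lemmas 5.2 and 5.3 exclude any solution. If $M$ does not halt, the histories $h_1,\dots,h_{n-1}$ react with pairwise different outputs to a long sequence of ticks. The two implementations together thus have at least $n-1$ states, for every $n$. Hence the instances $\varphi_M$ simulate machines.

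To obtain the stated form, add the state of the event-detecting automaton of $p$ as a private input. Let $S_p$ say that this input follows the automaton and never reports a stop. The bits $a_p$ and $g_p$ of the state report the events that $A_p$ and $G_p$ require infinitely often. An implementation can ignore the new input, or compute its correct value with finite memory. Thus neither solvability nor finite-state solvability changes.

Finally, the environment satisfies all assumptions by supplying the correct states and playing only cuts with resets. ∎

The last claim is the side condition under which [9] drops assumptions. It does not restore decidability.

## 6 Undecidable Sharing Patterns

We now show that each obstruction in Theorem 3.1 permits the simulation of machines. For crossings, safety properties suffice.

**Lemma 6.1.** *Every format with a crossing contains strict instances that simulate machines.*

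*Proof.* Let $X_0$ and $X_1$ cross. For $p\in\{0,1\}$, choose a component in $X_p\setminus X_{1-p}$ and call it $p$. It has an output over $\Gamma\cup\{\sqcup\}$. There are two inputs of scope $X_p$, a start bit and an *echo*. The assumption of $p$ says that the echo is initially blank and afterwards equals the previous output of $p$.

Component $p$ is *started* at the first time $t\ge0$ at which its start bit holds. Its *word* is the longest blank-free prefix of its outputs from time $t$ on. A component in $X_0\cap X_1$ reads both start bits and both echoes. Its guarantee says the following, in terms of the echoes.

1. A component started at time 0 has the empty word.
2. If one component is started at time $t$ and has a finite word $y$ without accepting symbol, and the other is started at time $t+1$, then the word of the latter is $\mathrm{succ}(y)$.
3. No word has a rejecting symbol.

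A finite automaton detects every violation at a finite time, so this is an ω-regular safety property. All remaining assumptions and guarantees are $\mathit{true}$.

If $M$ does not reject, a solution is to print $w_{\min(t,H)}$ when started at time $t$, with $H$ as in Lemma 5.1. It is finite-state if $M$ accepts.

If $M$ does not accept, consider any solution and inputs with correct echoes in which each start bit holds once. By induction on $t$, each component prints $w_t$ when started at time $t$. This violates condition 3 if $M$ rejects, and it requires infinitely many states if $M$ does not halt. ∎

For forks, we distribute the instance of Theorem 5.1. A smaller scope inside a side can take the place of a recurrence guarantee.

**Lemma 6.2.** *Every format with a fork with two critical sides contains strict instances that simulate machines.*

*Proof.* Let $X_0,X_1\subseteq Z$ be the fork, and take an instance from Theorem 5.1. Its shared inputs receive scope $Z$, and the private inputs of $p$ receive scope $X_p$. A component of $X_p$ with a high assumption class receives the assumption $\Box\Diamond a_p$. We assign the remaining parts as follows.

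- If some component of $X_p$ has a high guarantee class, it receives the outputs of $p$, the assumption $S_p$, and the guarantee $\Box\Diamond g_p$.
- Otherwise, there is a scope $Y_p\subsetneq X_p$. A component of $X_p\setminus Y_p$ receives the outputs of $p$ and the assumption $S_p$. We add an input $b_p$ of scope $Y_p$. A component of $Y_p$ receives the safety assumption $\Box(b_p\rightarrow\Box\neg g_p)$ and the safety guarantee $\Box\neg b_p$.

Assumptions given to the same component are conjoined. Everything not assigned is $\mathit{true}$.

The component with the outputs of $p$ reads exactly the inputs that $p$ read before. Moreover, $b_p$ can satisfy its assumption and violate its guarantee exactly if $\Box\Diamond g_p$ fails. If $b_p$ is always false, it satisfies both. Hence a joint trace violates the original specification exactly if it violates the new one for some values of the added inputs. The two instances have the same solutions. ∎

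Theorem 3.1 follows from Theorem 4.1 and Lemmas 3.1, 6.1, and 6.2.

## 7 Specifications with Several Implications

We now allow any number of implications, and assume that all components use the same classes $\mathcal A$ and $\mathcal G$. Cases (a) and (b) of Lemma 4.2 handle only one implication. For low assumptions, we therefore reduce to a strict instance first. The idea is to let new components announce where assumptions can be satisfied.

**Lemma 7.1.** *Instances with persistence assumptions and without crossings reduce to strict instances with safety assumptions and without crossings.*

*Proof.* A single component can take all of $\varphi$ as its guarantee, so let $|N|\ge2$. Add $N$ and all singletons to $\mathcal S$. The scopes then form a tree whose leaves are the singletons.

For each inner node $Y$, add a component $j_Y$ to $Y$ and to all scopes that contain $Y$. For each child $X$ of $Y$ and each $k$, the component $j_Y$ has an output bit, the *flag* $(X,k)$. A new input of scope $Y$ echoes this flag. The assumption of $j_Y$ says that each of its echoes is initially false and afterwards equals the previous value of the flag. All old components get the assumption $\mathit{true}$.

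Let $E_{Xk}$ say that the echo of $(X,k)$ holds finitely often. For all $k$, we impose the following guarantees.

1. An old component $j$ guarantees $A_{jk}\rightarrow E_{\{j\}k}$.
2. For $Y\ne N$, the component $j_Y$ guarantees that $E_{Yk}$ holds if $E_{Xk}$ holds for all children $X$ of $Y$.
3. An old component $j$ guarantees that $G_{jk}$ holds if $A_{jk}$ holds and $E_{Xk}$ holds for all flags $(X,k)$ whose echo it reads.

The new instance is strict, has safety assumptions, and has no crossing.

Suppose that it has a finite-state solution. An old component $j$ can compute the echoes it reads by simulating the components $j_Y$ with $j\in Y$, since they read only inputs that $j$ reads. This gives finite-state implementations for the old instance. If all $A_{jk}$ hold for some $k$, then all $E_{Xk}$ hold by guarantees 1 and 2. All $G_{jk}$ then hold by guarantee 3.

Conversely, fix a solution of the old instance. For a child $X$ of $Y$, consider sequences of the old inputs whose scope contains $Y$. Let $L_{Xk}$ consist of those that can be extended by inputs with scope inside $X$ such that $A_{jk}$ holds for all $j\in X$.

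Implementations are continuous maps on compact spaces, and persistence properties are countable unions of closed sets. Hence $L_{Xk}$ is the union of closed sets $L^1\subseteq L^2\subseteq\cdots$. The component $j_Y$ keeps a counter $n$, initially 1. Whenever the input so far has no extension in $L^n$, it raises the flag and increments $n$. With correct echoes, $E_{Xk}$ then holds exactly on $L_{Xk}$. The old components keep their implementations.

Guarantee 1 holds by the definition of $L_{\{j\}k}$. Guarantee 2 holds because the extensions for different children concern disjoint inputs and can be combined.

For guarantee 3, consider the nodes that do not contain $j$ but whose parent does. They partition $N\setminus\{j\}$, and $j$ reads their echoes. If the premise holds, we can change the inputs with scope inside these nodes so that all $k$-th assumptions hold. This does not change the trace of $j$. Since we started from a solution, $G_{jk}$ holds. ∎

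**Theorem 7.1.** *Consider a format in which all components use the classes $\mathcal A$ and $\mathcal G$, and allow any number of implications. Then statements (2), (3), and (4) of Theorem 3.1 are equivalent. They hold exactly if there is no crossing and at least one of the following is true:*

- *(i) $\mathcal A$ is low.*
- *(ii) $\mathcal A$ is recurrence, $\mathcal G$ is low, and there is no deep fork.*
- *(iii) There is no fork.*

*In these cases, a decomposition can be computed whenever one exists.*

*Proof.* Suppose that there is no crossing. In case (i), Lemma 7.1 and Theorem 4.1 give finite-state solvability. In case (iii), Lemma 4.1 does.

In case (ii), fuse the components of each minimal scope. All $A_{jk}$ and $A_{jk}\wedge\neg G_{jk}$ are recurrence properties. By Lemma 4.2(c) and Lemma 4.3, we can remove the inputs of all minimal scopes. A fork among the remaining scopes would be deep, so Lemma 4.1 applies.

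For the converse, Lemma 6.1 handles crossings. If (i), (ii), and (iii) all fail, then $\mathcal A$ is high and there is a fork. If $\mathcal A$ is recurrence, then $\mathcal G$ is high or some fork is deep, and Lemma 6.2 applies. If $\mathcal A$ is reactivity, write the specification $\varphi_M$ of Section 5 as
$$\big((A_0\wedge\neg G_0)\wedge A_1\rightarrow\mathit{false}\big)\ \wedge\ \big(A_0\wedge(A_1\wedge\neg G_1)\rightarrow\mathit{false}\big).$$
Its guarantees are safety properties. Placing its two components in the two sides of a fork gives instances that simulate machines. ∎

## 8 Conclusion

We have determined when specifications with local assumptions and guarantees admit a complete decomposition algorithm over given sets of variables. Under persistence assumptions, inputs may be shared along any tree, whatever the guarantees are. For GR(1), two components with shared and private inputs already make the problem undecidable. Every sound and terminating extension of assumption dropping must therefore miss some decompositions of GR(1) specifications. In all cases covered by Theorems 3.1 and 7.1, decidability coincides with the sufficiency of finite-state implementations.

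The exact complexity of the decidable formats remains open. Our algorithm determinizes automata at every level of the tree of scopes, so it is not suited as a cheap preprocessing step. A natural next step is to bound the size of the automata for the sets $A[f]$ and $(A\wedge\neg G)[f]$, and to search for decompositions with such small interfaces first.
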